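# STOCHASTIC APPROXIMATION OF A ROOT THAT NEARLY OBEYS AN UNKNOWN NON-EXPLOSIVE LINEAR RECURRENCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** V. Dupač [4] showed that a Robbins–Monro scheme can follow a moving root $\theta_n$ if the motion is almost linear. His Theorem 1 assumes that the regression function lies between two lines of positive slope through the root, that the errors have bounded conditional variance, and that

$$\theta_{n+1}-(1+n^{-1})\theta_n=O(n^{-\omega}).\tag{1}$$

With gains $an^{-\alpha}$, $\frac12<\alpha<\min(1,\omega)$, the mean square error is then $O(n^{-\min(\alpha,\,2\omega-2\alpha)})$. For a general straight line this gives $n^{-2/3}$ at best.

We keep the first two assumptions and remove (1). Call a sequence a *trend of order $k$* if it solves a homogeneous linear recurrence of order $k$ with constant coefficients and with characteristic roots in the closed unit disc. Polynomials, sinusoids, damped oscillations, and their sums and products are trends. Our procedure takes one observation per step. It is given $k$, the two slopes and the variance bound, but not the recurrence.

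For an arbitrary sequence $\theta_n$, Theorem 1 bounds the error at time $n$, for all $m\le n/2$ at once, by a constant times the sum of three terms. The first is the distance of the last $m+1$ roots from the nearest trend of order $k$. The second is of order $(m^{-1}\log n)^{1/2}$. The third is a transient that decays exponentially in $m/\log n$. The constant does not depend on the dimension.

Consequently every trend of order $k$ is followed with mean square error $O(n^{-1}\log n)$. Under (1), with any $\omega>0$ and $k\ge2$, the error is $O(n^{-2\omega/3}\log^{2/3}n+n^{-1}\log n)$, and $\omega$ need not be known. This improves the bound of [4] by a power of $n$ unless $\alpha=2\omega/3$. In that one case our bound is larger, by the factor $\log^{2/3}n$.

In Section 3 we dispense with all prior constants, including $k$, at the cost of a factor that tends to infinity as slowly as we please. Section 4 treats the Kiefer–Wolfowitz case. Section 5 shows that our rates are minimax, logarithms included, over classes of nearly recurrent sequences when $k$ is large enough relative to their smoothness. It also shows that neither of the two losses just mentioned can be avoided.

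Other laws of motion were treated by Dupač [5] and by Uosaki [17], whose correction for trend is prescribed in advance. Ruppert [14] proved convergence when the root is an unknown member of a given class of functions. Among recent papers, Cutler, Drusvyatskiy and Harchaoui [3] treat roots with small first differences, and Tyurin et al. [16] roots with small second differences. Khodadadian [10] adapts to the amount of drift for affine maps and cumulative loss, using additional direct observations of the root. Unknown linear dynamics are considered by van Weerelt et al. [18], whose convergence result is for quadratic costs, exact gradients and persistent excitation, and by Tripathi, Pasqualetti and Raissi [15], for noisy gradients of a cost of known parametric form.

The results closest to ours concern a signal observed directly in Gaussian noise, which corresponds to a known linear regression function. For that model, adaptation to an unknown recurrence or differential equation was developed by Nemirovski and his collaborators [6], [9], [7] and by Ostrovskii [13]. We take from them the class of trends and the use of filters that reproduce it. I know of no earlier result of this kind for an unknown nonlinear regression function. The added difficulty is that past errors of the procedure enter its later data, reduced only by a factor that may be close to one. We therefore need a predictor that magnifies arbitrary bounded perturbations by a factor arbitrarily close to one, although it knows neither the recurrence nor the proper length of memory.

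The construction also draws on Lepski's comparison of windows [11], on medians of means as used by Lugosi and Mendelson [12], and on the dimension-free Helly theorem of [1]. What we need of these is proved below. Our procedure uses the whole past, and its constants come from a compactness argument. We do not claim the computational efficiency or the good dependence on $k$ that [13] obtains for direct observations.

The following lemma takes the place that Chung's lemma has in [4].

LEMMA 1. *Let $0<\rho<1$, $a\ge1$, $G,S\ge0$, and let $e_{n-m},\dots,e_n$ be nonnegative. Suppose that*

$$e_t\le\rho\max_{t-h\le r<t}e_r+G+S(a/h)^{1/2}\tag{2}$$

*for every integer $t\le n$ and every real $h\ge a$ with $t-h\ge n-m$. Then*

$$e_n\le\frac{G}{1-\rho}+\frac{2S}{(1-\rho)^2}\Big(\frac am\Big)^{1/2}+\rho^{m/(2a)-1}\max_{n-m\le t\le n}e_t.\tag{3}$$

PROOF. Put $\bar e(u)=\max_{n-u\le t\le n}e_t$. For $h\ge a$ and $u+h\le m$, (2) gives $\bar e(u)\le\rho\bar e(u+h)+G+S(a/h)^{1/2}$. Starting from $u=0$, apply this successively with $h_i=a+m/(4i^2)$, $1\le i\le\lfloor m/(2a)\rfloor$. These lengths sum to at most $m$, and $(a/h_i)^{1/2}\le2i(a/m)^{1/2}$. Since $\sum_i i\rho^{i-1}=(1-\rho)^{-2}$, we obtain (3). ∎

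The letters $K_0,K_1,\dots$ are reserved for positive constants. Of these, $K_2,\dots,K_7$ depend only on $k$ and $K_1/K_0$.

**2. The Robbins–Monro method with an unknown recurrence.** Let $\theta_1,\theta_2,\dots$ be unknown points of $\mathbb R^d$. Let $M_n:\mathbb R^d\to\mathbb R^d$ be unknown Borel functions such that, for all $n$ and $x$,

$$\langle M_n(x),x-\theta_n\rangle\ge K_0|x-\theta_n|^2,\qquad |M_n(x)|\le K_1|x-\theta_n|.\tag{4}$$

For $d=1$ these are conditions (6) and (7) of [4], except that the $M_n$ need not be translates of one function. At time $n$ we choose $x_n$ from the earlier observations and then observe $y_n=M_n(x_n)+\xi_n$, where

$$E[\xi_n\mid\mathcal F_{n-1}]=0,\qquad E[|\xi_n|^2\mid\mathcal F_{n-1}]\le\sigma^2.\tag{5}$$

Here $\sigma>0$, and $\mathcal F_n$ is generated by the observations up to time $n$. The point $x_n$ is also our estimate of $\theta_n$, and we write $e_n=|x_n-\theta_n|$.

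For $\lambda\in\mathbb C^\nu$ put $P_\lambda(X)=\prod_i(1-\lambda_iX)$ and $\lambda^h=(\lambda_1^h,\dots,\lambda_\nu^h)$. Let $\Lambda_\nu$ be the compact set of those $\lambda$ for which $P_\lambda$ is real and all $|\lambda_i|\le1$. It is mapped into itself by $\lambda\mapsto\lambda^h$ for each integer $h\ge1$.

Let $B$ be the backward shift. The set $\mathcal T_k$ of trends of order $k$ consists of all $p:\mathbb Z\to\mathbb R^d$ such that $P_\lambda(B)p=0$ for some $\lambda\in\Lambda_k$. Clearly $\mathcal T_k\subset\mathcal T_{k+1}$. Define

$$\Delta_k(n,m)=\inf_{p\in\mathcal T_k}\ \max_{n-m\le t\le n}|\theta_t-p_t|,\qquad H_n=\max_{t\le n}|\theta_t|.\tag{6}$$

We begin with linear predictors whose weights have absolute sum close to one.

LEMMA 2. *For each $\nu\ge1$ and $\epsilon>0$ there are an integer $N$ and a Lipschitz map $w:\Lambda_\nu\to\mathbb R^N$ such that*

$$\sum_{r=1}^N|w_r(\lambda)|\le1+\epsilon,\qquad P_\lambda(X)\ \text{ divides }\ 1-\sum_{r=1}^Nw_r(\lambda)X^r.\tag{7}$$

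PROOF. Write $\|\cdot\|$ for the sum of the absolute values of the coefficients of a polynomial. Lagrange's formula with nodes $1,T,2T,\dots,(\nu-1)T$ gives $f(0)=\sum_rv_rf(r)$ for all polynomials $f$ of degree less than $\nu$. As the integer $T$ tends to infinity, the weight of the node $1$ tends to one and the other $\nu-1$ weights tend to zero. For large $T$, therefore, $V(X)=1-\sum v_rX^r$ has $\|V\|<2+\epsilon$. It is divisible by $(1-X)^\nu$, since $V(B)$ annihilates the polynomials of degree less than $\nu$.

Fix $\lambda\in\Lambda_\nu$, and let $\mu$ be the number of its coordinates of modulus one. By Dirichlet's approximation theorem, there is a sequence of integers $h\to\infty$ along which the $h$th powers of these coordinates tend to $1$. The powers of the other coordinates tend to $0$, so $P_{\lambda^h}\to(1-X)^\mu$. With $U=V/(1-X)^\mu$ we thus have $\|P_{\lambda^h}U\|<2+\epsilon$ for some $h$. Since $P_\lambda(X)$ divides $P_{\lambda^h}(X^h)$, the quotient

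$$Q(X)=P_{\lambda^h}(X^h)U(X^h)/P_\lambda(X)$$

is a real polynomial with $Q(0)=1$ and $\|P_\lambda Q\|<2+\epsilon$.

By compactness there are finitely many such polynomials $Q_i$ for which the Lipschitz functions $\phi_i(\lambda)=(2+\epsilon-\|P_\lambda Q_i\|)^+$ have a sum bounded away from zero on $\Lambda_\nu$. Define $w$ by

$$1-\sum_rw_r(\lambda)X^r=\sum_i\phi_i(\lambda)P_\lambda Q_i\Big/\sum_i\phi_i(\lambda).$$

This map is Lipschitz and satisfies (7). ∎

Apply (7) to $\lambda^h$ and replace $X$ by $X^h$. It follows that

$$P_\lambda(B)p=0\quad\text{implies}\quad p_n=\sum_{r=1}^Nw_r(\lambda^h)p_{n-rh}\quad\text{for all }h\ge1.\tag{8}$$

We now define the procedure. Put

$$\eta=K_0/K_1^2,\qquad\tau=\eta\sigma,\qquad q=(1-K_0^2/K_1^2)^{1/2},\qquad\rho=(1+q)/2.\tag{9}$$

Let $\epsilon$ be the largest number in $(0,1]$ with $(1+\epsilon)^3q\le\rho$. Put $\ell=1+\lceil\epsilon^{-2}\rceil$ and $\nu=k\ell$, and take $N$ and $w$ from Lemma 2. The data will be used through the points $z_t=x_t-\eta y_t$. Expanding $|x_t-\theta_t-\eta M_t(x_t)|^2$ and using (4), we find

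$$z_t=\theta_t+f_t+\zeta_t,\qquad|f_t|\le qe_t,\qquad\zeta_t=-\eta\xi_t.\tag{10}$$

For $n\ge2$ and $j\ge0$ let

$$L=\lceil7\nu\log n\rceil,\qquad m_j=m_j(n)=N(N+1)\ell L2^j,\qquad s_j=9\tau(\ell2^{-j})^{1/2}.\tag{11}$$

Set $x_1=0$, and set $x_n=0$ whenever $m_0\ge n$. Otherwise let $J$ be the largest $j$ with $m_j<n$.

Fix $j\le J$ and write $b=\ell L2^j$. Divide the integers of $(Nb,(N+1)b]$ into $\ell L$ blocks $I_i$, each of size $2^j$. For a sequence $v$ and $\lambda\in\Lambda_\nu$ define

$$S_{i\lambda}(v)=2^{-j}\sum_{h\in I_i}\sum_{r=1}^Nw_r(\lambda^h)v_{n-rh}.\tag{12}$$

The lags $rh$ do not exceed $m_j$. They are all distinct, within a block and between blocks, because $rNb<rh\le(r+1)Nb$.

Let $U_{j\lambda}(v)$ be the $L$th largest of the $\ell L$ numbers $|S_{i\lambda}(v)|$, and put $D_j(v)=\sup_{\lambda\in\Lambda_\nu}U_{j\lambda}(v)$. By (7),

$$|D_j(v)-D_j(v')|\le(1+\epsilon)\max_{n-m_j\le t<n}|v_t-v'_t|.\tag{13}$$

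LEMMA 3. *There is a Borel function $u_j$ of $z_1,\dots,z_{n-1}$ such that*

$$|u_j-p_n|\le(1+\epsilon)D_j(z-p)+s_j\qquad\text{for all }p\in\mathcal T_k.\tag{14}$$

PROOF. Associate with $p$ the closed ball with centre $p_n$ and radius $D_j(z-p)$. We first show that any $\ell$ of these balls have a common point. Joining the roots of the $\ell$ recurrences gives one $\lambda\in\Lambda_\nu$ for which $P_\lambda(B)$ annihilates all $\ell$ trends. For each of them, (8) gives $S_{i\lambda}(z)-p_n=S_{i\lambda}(z-p)$, and the norm of this vector exceeds $D_j(z-p)$ for at most $L-1$ indices $i$. There are $\ell L$ indices, so some $S_{i\lambda}(z)$ lies in all $\ell$ balls.

Now fix a sequence of trends whose restrictions to $\{1,\dots,n\}$ are dense among all such restrictions, and consider only their balls. Take the first ball whose radius $\varrho$ is less than the infimum of the radii plus $s_j$, and start at its centre. As long as some ball is at distance greater than $\epsilon\varrho$ from the current point, project the point onto the first such ball.

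Suppose that $\ell-1$ projections are made. Let $c$ be a point common to the initial ball and the $\ell-1$ balls used. The squared distance to $c$ is initially at most $\varrho^2$, and each projection reduces it by more than $\epsilon^2\varrho^2$. This is impossible, since $(\ell-1)\epsilon^2\ge1$.

The process therefore stops earlier, at a point $u_j$ within $\epsilon\varrho$ of every ball of the sequence. This point is a Borel function of the data. As $\varrho\le D_j(z-p)+s_j$, it satisfies (14) for the trends of the sequence, and by (13) for all trends. ∎

Finally, put $v_0=u_0$ and

$$v_j=v_{j-1}+\min\Big(1,\frac{18s_j}{\epsilon|u_j-v_{j-1}|}\Big)(u_j-v_{j-1})\quad(1\le j\le J),\qquad x_n=v_J,\tag{15}$$

with $v_j=u_j$ if $u_j=v_{j-1}$.

In words, $D_j(z-p)$ measures how badly the trend $p$ fits the last $m_j$ data, and $u_j$ is a forecast close to that of every trend that fits well. No recurrence is identified. In (15), longer and longer memories are allowed to correct the forecast, but by smaller and smaller amounts.

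THEOREM 1. *Let (4) and (5) hold, let the sequence $\theta_n$ be arbitrary, and let $x_n$ be defined as above from $k,K_0,K_1,\sigma$. There are a constant $K_2$, depending only on $k$ and $K_1/K_0$, and a random variable $Z\ge0$ with $E[Z^2]\le1$, such that with probability one, for all $n\ge2$ and $1\le m\le n/2$,*

$$|x_n-\theta_n|\le K_2\Big\{\Delta_k(n,m)+Z\frac{\sigma}{K_0}\Big(\frac{\log n}{m}\Big)^{1/2}+H_n\exp\Big(-\frac{m}{K_2\log n}\Big)\Big\}.\tag{16}$$

*In particular,*

$$E[|x_n-\theta_n|^2]\le3K_2^2\min_{1\le m\le n/2}\Big\{\Delta_k(n,m)^2+\frac{\sigma^2\log n}{K_0^2m}+H_n^2\exp\Big(-\frac{2m}{K_2\log n}\Big)\Big\}.\tag{17}$$

PROOF. We first estimate the noise. Put $R_n=\max_{j\le J}(D_j(\zeta)-s_j)^+$, with $R_n=0$ if $n=1$ or $m_0\ge n$. We claim that

$$E[R_n^2]\le K_3\tau^2n^{-3}.\tag{18}$$

Fix $j$ and $\lambda$, and write $S_{i\lambda}(\zeta)=\sum_tc_{it}\zeta_t$. The coefficients are non-random, and $\sum_tc_{it}^2\le4\cdot2^{-j}$ by (7). By (5), each sequence

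$$W_i(t)=\Big|\sum_{r\le t}c_{ir}\zeta_r\Big|^2+\tau^2\sum_{r>t}c_{ir}^2,\qquad0\le t<n,$$

is a nonnegative supermartingale. Since the lags are distinct, at most one $W_i$ changes at each step. A product of different $W_i$ is therefore also a supermartingale. Hence, for any set $\mathcal I$ of $L$ indices,

$$E\Big[\prod_{i\in\mathcal I}|S_{i\lambda}(\zeta)|^2\Big]\le(4\tau^22^{-j})^L.$$

One of these $\binom{\ell L}{L}\le(e\ell)^L$ products is at least $U_{j\lambda}(\zeta)^{2L}$. As $4e^3<81$, we get $E[U_{j\lambda}(\zeta)^{2L}]\le(s_j/e)^{2L}$, and so

$$E\big[\{(U_{j\lambda}(\zeta)-s_j)^+\}^2\big]\le s_j^{2-2L}E[U_{j\lambda}(\zeta)^{2L}]\le s_j^2n^{-14\nu}.\tag{19}$$

In the maximum norm, $\Lambda_\nu$ contains an $n^{-3}$-net of at most $(1+2n^3)^{2\nu}\le n^{10\nu}$ points. Replacing $\lambda$ by the nearest point of the net changes each $\lambda^h$, $h<n$, by at most $n^{-2}$. As $w$ is Lipschitz, it changes each $S_{i\lambda}(\zeta)$, and hence $U_{j\lambda}(\zeta)$, by at most $K_4n^{-2}\max_{t<n}|\zeta_t|$. Sum (19) over the net and over $j$, and use $E[\max_{t<n}|\zeta_t|^2]\le n\tau^2$. The result is

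$$E[R_n^2]\le2n^{-4\nu}\sum_js_j^2+2K_4^2\tau^2n^{-3},$$

which proves (18).

Next we show that, for every $j$ with $m_j(n)<n$,

$$e_n\le\rho\max_{n-m_j\le t<n}e_t+10\Delta_k(n,m_j)+4R_n+50s_j/\epsilon.\tag{20}$$

Put

$$F_j=(1+\epsilon)^2\max_{n-m_j\le t<n}|f_t|+5\Delta_k(n,m_j)+2R_n,\qquad T_j=(1+\epsilon)(F_j+3s_j).$$

By (10) and (13), every trend $p$ satisfies

$$D_j(z-p)\le s_j+R_n+(1+\epsilon)\max_{n-m_j\le t<n}(|f_t|+|\theta_t-p_t|).$$

Insert this in (14), and let $p$ approach the infimum in (6). Since $\epsilon\le1$, we obtain

$$|u_j-\theta_n|\le F_j+3s_j=T_j/(1+\epsilon).\tag{21}$$

We prove by induction that $|v_j-\theta_n|\le T_j$. This follows from (21) if $j=0$ or $v_j=u_j$. Otherwise $v_j=(1-\mu)v_{j-1}+\mu u_j$, where $\mu=18s_j/(\epsilon|u_j-v_{j-1}|)<1$. The $F_j$ are nondecreasing and $s_{j-1}=\sqrt2\,s_j$, so

$$|v_{j-1}-\theta_n|\le T_{j-1}\le T_j+3s_j.$$

Thus $|u_j-v_{j-1}|\le2T_j+3s_j\le3T_j$, and $\mu\ge6s_j/(\epsilon T_j)$. Consequently

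$$|v_j-\theta_n|\le(1-\mu)(T_j+3s_j)+\frac{\mu T_j}{1+\epsilon}\le T_j+3s_j-\frac{\mu\epsilon T_j}{2}\le T_j.$$

The remaining steps of (15) give $|x_n-v_j|\le18\epsilon^{-1}\sum_{i>j}s_i\le44s_j/\epsilon$. Together with $|f_t|\le qe_t$ and $(1+\epsilon)^3q\le\rho$, this proves (20). Observe that (18) and (20) hold however the earlier points $x_t$ were chosen from their past.

It remains to iterate (20). Let $Y=(\tau^2+\sum_ttR_t^2)^{1/2}$. Then $\tau\le Y$ and $R_t\le Yt^{-1/2}$, while $E[Y^2]\le K_5\tau^2$ by (18). Consider a time at which $\max_{t\le n}e_t$ is attained. At that time either $x_t=0$, or (20) applies with $j=0$. As $0\in\mathcal T_k$, both cases give

$$\max_{t\le n}e_t\le K_6(H_n+Y).\tag{22}$$

Fix $n$ and $m\le n/2$, and put $a=m_0(n)$. For $t$ and $h$ as in Lemma 1, choose $j\ge0$ with $a2^j\le h<a2^{j+1}$. Then $m_j(t)\le h<t$, so (20) is available at time $t$. Moreover,

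$$\Delta_k(t,m_j(t))\le\Delta_k(n,m),\qquad R_t\le Ym^{-1/2},\qquad s_j\le s_0(2a/h)^{1/2}.$$

Hence (2) holds with $G=10\Delta_k(n,m)+4Ym^{-1/2}$ and $S=50\sqrt2\,s_0/\epsilon$. From (3) and (22),

$$e_n\le K_7\{\Delta_k(n,m)+Y(a/m)^{1/2}+(H_n+Y)\rho^{m/(2a)}\}.$$

Here $\rho^{m/(2a)}$ is at most a constant times $(a/m)^{1/2}$, and $a$ is at most a constant times $\log n$. Since $\tau\le\sigma/K_0$, (16) follows with $Z=Y/(E[Y^2])^{1/2}$. ∎

For $\beta\ge0$ and $\omega,A>0$, let $\Theta=\Theta(k,\beta,\omega,A)$ be the class of sequences satisfying

$$|\theta_n|\le An^A\quad(n\ge1),\qquad\Delta_k(n,m)\le Am^\beta n^{-\omega}\quad(1\le m\le n/2).\tag{23}$$

Put

$$\psi_n(\beta,\omega)=\begin{cases}(\log n)^{2\beta/(2\beta+1)}\,n^{-2\omega/(2\beta+1)}&\text{for }\omega<\beta+\frac12,\\ n^{-1}\log n&\text{for }\omega\ge\beta+\frac12.\end{cases}\tag{24}$$

COROLLARY 1. *In the setting of Theorem 1, $E[\sup_{n\ge2}e_n^2/\psi_n(\beta,\omega)]$ is bounded uniformly over $\Theta$. Thus $e_n^2=O(\psi_n(\beta,\omega))$ both in expectation and with probability one. The procedure does not depend on $\beta,\omega,A$.*

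PROOF. For large $n$, take for $m$ in (16) the integer part of $\min\{n/2,(n^{2\omega}\log n)^{1/(2\beta+1)}\}$. The first two terms are then at most a constant times $(1+Z)\psi_n^{1/2}$. The third decreases faster than any power of $n$, because $m$ grows at least like a positive power of $n$. For the finitely many other $n$, take $m=1$. ∎

COROLLARY 2. *In the setting of Theorem 1, the following estimates hold in expectation and with probability one.*

(i) *If $\theta$ is a trend of order $k$, then $e_n^2=O(n^{-1}\log n)$.*

(ii) *If $k\ge2$ and (1) holds with $\omega>0$, then $e_n^2=O(\psi_n(1,\omega))$.*

(iii) *Suppose that, for some $\lambda\in\Lambda_k$ and $\omega>0$,*

$$(P_\lambda(B)\theta)_n=O(n^{-\omega}),\tag{25}$$

*and that no number of modulus one occurs more than $\beta$ times among the $\lambda_i$. Then $e_n^2=O(\psi_n(\beta,\omega))$.*

PROOF. It suffices to verify (23) for large $n$, since $A$ may be enlarged. In (i), $\Delta_k=0$ and $\theta_n$ grows at most polynomially.

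In (ii), the increments of $\theta_t/t$ are $O(t^{-\omega-1})$. Hence $\theta_n=O(n)$, and $\theta_t-t\theta_n/n=O(mn^{-\omega})$ for $n-m\le t\le n$.

In (iii), write $1/P_\lambda(X)=\sum_rb_rX^r$. Partial fractions give $\sum_{r\le m}|b_r|=O(m^\beta)$. Let $p$ be the solution of $P_\lambda(B)p=0$ that agrees with $\theta$ at the $\deg P_\lambda$ instants preceding $n-m$. Then, for $n-m\le t\le n$,

$$\theta_t-p_t=\sum_{r=0}^{t-n+m}b_r(P_\lambda(B)\theta)_{t-r}=O(m^\beta n^{-\omega}).$$

The same formula, started at a fixed time, shows that $\theta_n$ grows at most polynomially. ∎

Theorem 1 also covers abrupt changes. Suppose that $H_n$ grows at most polynomially and that the root has obeyed its present recurrence only since time $n-m$, where $m\le n/2$. By (17), the mean square error is $O(m^{-1}\log n)$ as soon as $m$ exceeds a suitable multiple of $\log^2n$.

**3. The method without prior constants.** The scheme of [4] does not use $K_0$, $K_1$ or $\sigma$. We can recover this feature, and dispense with $k$ as well.

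THEOREM 2. *For each sequence $g_n\to\infty$ there is one procedure with the following property. Suppose that (4) and (5) hold for some $K_0,K_1,\sigma$, and let $k\ge1$. Then there are an $n_0$, depending only on these four numbers and on $(g_n)$, and a random variable $Z\ge0$ with $E[Z^2]\le1$, such that with probability one, for all $n\ge n_0$ and $1\le m\le n/2$,*

$$e_n\le g_n\Big\{\Delta_k(n,m)+Z\Big(\frac{\log n}{m}\Big)^{1/2}+H_n\exp\Big(-\frac{m}{g_n\log n}\Big)\Big\}.\tag{26}$$

PROOF. Let $\Pi_i$ be the rule of Section 2 with $(i,1/i,i,i)$ in place of $(k,K_0,K_1,\sigma)$. Choose increasing numbers $\Gamma_i\ge i+1$ so that the quantities belonging to $\Pi_i$ satisfy

$$\rho\le1-1/\Gamma_i,\qquad m_0(n)\le\Gamma_i\log n\ \ (n\ge2),\qquad50s_0/\epsilon\le\Gamma_i,\qquad K_3\tau^2\le\Gamma_i.$$

Let $i(n)$ be nondecreasing and tend to infinity so slowly that $\gamma_n=\Gamma_{i(n)}$ satisfies $\gamma_n^5\le\min(g_n,n)$ for large $n$. Compute $x_n$ by applying $\Pi_{i(n)}$ to the past pairs $(x_t,y_t)$, forming all the $z_t$ with the current $\eta$.

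Choose $n_1$ with $i(n_1)\ge\max(k,1/K_0,K_1,\sigma)$. At each time $t\ge n_1$, (18) and (20) hold with the constants of $\Pi_{i(t)}$, and $\Delta_{i(t)}\le\Delta_k$. Define $Y\ge1$ by

$$Y^2=\Big(1+\sum_{t<n_1}|\xi_t|\Big)^2+\sum_{t\ge n_1}tR_t^2.$$

Since $\sum\gamma_tt^{-2}<\infty$, the expectation of $Y^2$ is bounded in terms of $k,K_0,K_1,\sigma$ and $(g_n)$. The constants $K_8,K_9$ below depend only on the same data.

At every time, $x_t$ is zero or a convex combination of the $u_j$. So (13) and (14), with $p=0$, give $|x_t|\le4\max_{r<t}|z_r|+s_0$. By (4) and induction, $\max_{t<n_1}e_t$ is at most a constant times $H_{n_1}+Y$. For $n\ge n_1$, the argument that led to (22) now gives

$$\max_{t\le n}e_t\le K_8\gamma_n^2(H_n+Y).$$

For $n\ge2n_1$, apply Lemma 1 as before, with $\rho=1-1/\gamma_n$, $a=\gamma_n\log n$, $S=\sqrt2\,\gamma_n$ and $G=10\Delta_k(n,m)+4Ym^{-1/2}$. Use $\exp(-x)\le x^{-1/2}$ for the part of the transient containing $Y$, and put $Z=Y/(E[Y^2])^{1/2}$. We get

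$$e_n\le K_9\gamma_n^4\Big\{\Delta_k(n,m)+Z\Big(\frac{\log n}{m}\Big)^{1/2}+H_n\exp\Big(-\frac{m}{2\gamma_n^2\log n}\Big)\Big\}.$$

For large $n$, both $K_9\gamma_n^4$ and $2\gamma_n^2$ are at most $g_n$. ∎

COROLLARY 3. *Assume (4) and (5), and use the procedure of Theorem 2 with $g_n=\log n$. Let $\theta_n$ be any finite sum of terms $c\,n^\kappa\cos(\chi n+\varphi)$, with $c\in\mathbb R^d$ and real $\kappa,\chi,\varphi$. Then $E[e_n^2]=O(n^{-1+\delta})$ for every $\delta>0$.*

PROOF. Let there be $r$ terms, let $\kappa$ be the largest exponent, and take a positive integer $\beta>\kappa$. Replacing each power by its Taylor polynomial of degree $\beta-1$ at $n$ gives (23) with $k=2r\beta$ and $\omega=\beta-\kappa$. With $m$ chosen as in Corollary 1, (26) yields $E[e_n^2]=O(g_n^2\psi_n(\beta,\beta-\kappa))$. Now take $\beta$ large. ∎

**4. The Kiefer–Wolfowitz case.** Let $d=1$, and let $\theta_n$ be the point of maximum of a function $\Phi_n$. At time $n$ we take observations $y_n^+$ and $y_n^-$ with conditional means $\Phi_n(x_n\pm c_n)$ and conditional variances at most $\sigma^2$. Here $c_n=n^{-\gamma}$, $\gamma>0$. Put $y_n=(y_n^--y_n^+)/(2c_n)$, and compute $x_n$ by the rule of Section 2 with $\sigma n^\gamma$ in place of $\sigma$.

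THEOREM 3. *Suppose that $M_n=-\Phi_n'$ satisfies (4) and that $|\Phi_n'''|\le K_{10}$. There are a constant $K_{11}$, depending only on $k,K_0,K_1,K_{10},\sigma,\gamma$, and a random variable $Z\ge0$ with $E[Z^2]\le1$, such that with probability one, for all $n\ge2$ and $1\le m\le n/2$,*

$$e_n\le K_{11}\Big\{\Delta_k(n,m)+n^{-2\gamma}+Zn^\gamma\Big(\frac{\log n}{m}\Big)^{1/2}+H_n\exp\Big(-\frac{m}{K_{11}\log n}\Big)\Big\}.\tag{27}$$

PROOF. Let $\xi_t=y_t-E[y_t\mid\mathcal F_{t-1}]$. For $t\le n$ its conditional variance is at most $\sigma^2n^{2\gamma}$, so (18) holds with $\tau n^\gamma$ in place of $\tau=\eta\sigma$. By Taylor's formula, (10) holds with $|f_t|\le qe_t+\eta K_{10}c_t^2/6$. Therefore (20) holds with $s_j$ multiplied by $n^\gamma$ and with the additional term $2\eta K_{10}(n-m_j)^{-2\gamma}$.

Put $Y^2=\tau^2+\sum_tt^{1-2\gamma}R_t^2$, so that again $E[Y^2]\le K_5\tau^2$. The argument for (22) bounds $\max_{t\le n}e_t$ by a constant times $H_n+Yn^\gamma$. The last step of the proof of Theorem 1 now applies with $Yn^\gamma$ in place of $Y$, and with $G$ increased by $2\eta K_{10}(n/2)^{-2\gamma}$. This gives (27). ∎

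With $\gamma=\frac16$, every trend of order $k$ is followed with mean square error $O(n^{-2/3}\log n)$. For a general straight line, Theorem 3 of [4] gives $O(n^{-1/2})$ at best.

**5. The sharpness of the estimates.** For lower bounds we take $d=1$ and $M_n(x)=x-\theta_n$. Then $x_t-y_t=\theta_t-\xi_t$. The point $x_n$ of any procedure is thus a function of $\theta_t-\xi_t$, $t<n$, and possibly of an independent randomization. Part (a) below uses the standard method of Gaussian mixtures (see [8]), and part (b) the argument of Lepski [11] and of Brown and Low [2].

THEOREM 4. *In this model the following statements hold. In* (a) *and* (b) *the errors are independent and standard normal.*

(a) *If $\beta,\omega,A>0$ and $k\ge2\lceil\beta\rceil$, then every procedure satisfies*

$$\liminf_{n\to\infty}\ \psi_n(\beta,\omega)^{-1}\sup_{\theta\in\Theta}E[e_n^2]>0.\tag{28}$$

(b) *Let $0<\omega<\frac32$. Suppose that a procedure has $E[x_n^2]=O(n^{-2\omega/3-\delta})$ for some $\delta>0$ when $\theta\equiv0$. Then it satisfies (28) with $\beta=1$ and with $\Theta$ replaced by the class of sequences such that $\theta_1=0$ and $|\theta_{t+1}-(1+t^{-1})\theta_t|\le t^{-\omega}$ for all $t$.*

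(c) *No single procedure satisfies (17) for every $\sigma$, all sequences $\theta$, all errors obeying (5), and all large $n$, even if $K_2$ and the first admissible $n$ may depend on $\sigma$. In particular, $g_n$ in Theorem 2 cannot be replaced by a constant.*

PROOF. (a) Let $n$ be large. If $\omega<\beta+\frac12$, put $m=\lceil(n^{2\omega}\log n)^{1/(2\beta+1)}\rceil$, which is $o(n)$. Take an even, infinitely differentiable function $\phi$, supported on $[-1,1]$ and nonincreasing on $[0,1]$, with $\phi(0)=1$. If $\omega\ge\beta+\frac12$, put $m=n$ and $\phi\equiv1$. For a small $c>0$ define

$$\theta_t^\chi=a\,\phi\Big(\frac{n-t}{m}\Big)\cos(\chi(n-t)),\qquad a=c\Big(\frac{\log n}{m}\Big)^{1/2}.\tag{29}$$

Then $\theta_n^\chi=a$ and $a^2\sim c^2\psi_n$.

These sequences belong to $\Theta$ if $c$ is small. In the second case they are trends of order two. In the first case, only windows $[n'-m',n']$ with $n'\le3n$ can meet the support, since $m'\le n'/2$. On such a window, replace $\phi$ by a Taylor polynomial of degree $\lceil\beta\rceil-1$. This gives a trend of order $2\lceil\beta\rceil$, with error at most a constant times $a(m'/m)^\beta\le c\,(m')^\beta n^{-\omega}$. So (23) holds.

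Choose $J=\lceil m^{1/2}\rceil$ frequencies in $[\pi/3,2\pi/3]$, at mutual distances at least $1/J$. For two different frequencies, Abel summation gives

$$\sum_{t<n}\theta_t^\chi\theta_t^{\chi'}=O(a^2J)=o(1),$$

whereas $\sum_{t<n}(\theta_t^\chi)^2\le a^2m=c^2\log n$. Compare the uniform mixture of the $J$ laws of the data with their law under $\theta\equiv0$. The likelihood ratio has second moment

$$J^{-2}\sum_{\chi,\chi'}\exp\Big(\sum_{t<n}\theta_t^\chi\theta_t^{\chi'}\Big)\le n^{c^2}/J+1+o(1).$$

For small $c$ the right side tends to one, so the total variation distance tends to zero. Considering the event $x_n\ge a/2$, we see that the risk is at least $(\frac18-o(1))a^2$ either at $\theta\equiv0$ or at some $\theta^\chi$.

(b) Use (29) with $\beta=1$ and $\chi=0$. The expression $\theta_{t+1}-(1+t^{-1})\theta_t$ vanishes unless $|t-n|\le m+1$, and there it is $O(a/m)=O(cn^{-\omega})$. Hence $\theta$ is in the stated class if $c$ is small.

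Under $\theta\equiv0$, Chebyshev's inequality gives $P(|x_n|\ge a/2)=O(n^{-\delta})$. The likelihood ratio of (29) has second moment at most $n^{c^2}$. By the Cauchy–Schwarz inequality, the same event has probability $O(n^{(c^2-\delta)/2})$ under (29). For $c^2<\delta$, the risk under (29) is therefore at least $(\frac14-o(1))a^2$.

(c) Suppose that such a procedure exists. Put $m=\lfloor n^{1/2}\rfloor$, and let $\theta_t=0$ for $t<n-m$ and $\theta_t=a$ afterwards, where $0<a\le1$. Then $\Delta_k(n,m)=0$. For standard normal errors and large $n$, (17) gives $E[(x_n-a)^2]\le K_{12}m^{-1}\log n$, with $K_{12}$ independent of $a$. Taking $a^2=8K_{12}m^{-1}\log n$, we obtain $P(x_n\ge a/2)\ge\frac12$.

Now let $\theta\equiv0$, and put $\kappa=(\log n)/(8m)$. For $n-m\le t<n$, subtract from each normal error an independent variable that equals $a$ with probability $1-\kappa$ and $-a(1-\kappa)/\kappa$ with probability $\kappa$. The new errors are independent and centred. Their variances are at most $1+64K_{12}$, a bound that does not depend on $n$.

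With probability $(1-\kappa)^m\ge n^{-1/4}$, all the subtracted variables equal $a$. Given this event, the data have the same law as in the preceding situation. Thus

$$E[x_n^2]\ge n^{-1/4}a^2/8\ge K_{12}n^{-3/4}\log n.$$

But (17), with $\sigma^2=1+64K_{12}$ and a window of length $\lfloor n/2\rfloor$, requires $E[x_n^2]=O(n^{-1}\log n)$. This is a contradiction. ∎
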